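\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\fn}[1]{\|#1\|_{\mathrm F}}
\newcommand{\tn}[1]{\|#1\|_{\mathrm{tr}}}

\title{On the Entanglement Cost of Communication-Optimal Compression}
\author{Claude}
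\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bab Hadiashar and Nayak showed that one-shot visible compression of
$m$-dimensional states at the optimal communication cost can require nearly
$\log m$ qubits of shared entanglement. We study how far this bound can be
raised.

If the message has exactly the optimal size, no computable function of the size
of the ensemble bounds the entanglement cost. This holds with a small constant
average error, for commuting states, and for every fixed message size, including
one bit and one qubit. The constant depends only on the message size. The proof
is a reduction from the constant-question form of $\mathrm{MIP}^*=\mathrm{RE}$.

If instead the message may be $2\log(1/\delta)+6$ qubits longer than optimal, and
the average error may grow by $\delta$, then every ensemble has a protocol whose
communication and entanglement costs sum to at most $\log m+2$. This matches the
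bound of Bab Hadiashar and Nayak up to an additive constant. The protocol uses a
maximally entangled state, and for such protocols an overhead of order
$\log(1/\delta)$ is sometimes necessary.
\end{abstract}

\section{Introduction}

\subsection{Compression with shared entanglement}

In one-shot \emph{visible compression}, Alice and Bob both know an ensemble
\[
\big((p_x,\rho_x):x\in[n]\big)
\]
of states on $\C^m$. Alice receives $x$ with probability $p_x$ and sends one
message, from which Bob produces a state $\tilde\rho_x$. The \emph{average error}
is $\sum_x p_x\tn{\rho_x-\tilde\rho_x}$. The parties may start with a shared
finite-dimensional pure state that does not depend on $x$. The logarithm of its
Schmidt rank is the \emph{entanglement cost}. If the message is a quantum system
of dimension $d$, the \emph{communication cost} is $\log d$.

We also consider \emph{$K$-message protocols}, in which the message is classical
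and takes one of $K$ values. The task is then called remote state preparation or,
when the $\rho_x$ are diagonal, simulation of a classical channel. By
teleportation and superdense coding, a quantum message of dimension $d$ can be
exchanged for $d^2$ classical messages, and conversely. Either exchange adds
$\log d$ to the entanglement cost.

The communication cost is well understood. Suppose that $\rho_x\le k\sigma$ for
all $x$ and some state $\sigma$, so that the \emph{max-information} of the
ensemble is at most $\log k$. Rejection sampling then achieves error $\epsilon$
with $\frac12\log k+O(\log\log\frac1\epsilon)$ qubits, and a smoothed form of this
bound is nearly tight~\cite{JRS05,BNR18}.

\subsection{Entanglement cost at and near the optimum}

Less is known about the entanglement that such protocols need. Rejection sampling
uses $O(k\log\frac1\epsilon\log m)$ qubits of it. Anshu and Jain~\cite{AJ22}
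reduce this to $O(\epsilon^{-2}\log\frac m\epsilon)$, with
$O(\log\frac1\epsilon)$ additional communication.

In the other direction, Bab Hadiashar and Nayak~\cite{BN20}, building on
Ref.~\cite{JRS03}, gave ensembles of max-information $\log k$ for which the two
costs sum to at least $\log m-O(1)$ at constant error. Protocols with optimal
communication for these ensembles have entanglement cost at least
$\log m-\frac12\log k-O(1)$. Kundu and Lalonde~\cite{KL26} studied the ensemble of
all \emph{flat} states (normalized projections) of a given rank. They proved a
lower bound of $\log m-O(1)$ on a smooth min-entropy of the shared state, valid
for classical messages of $o(m)$ bits. They also gave nearly matching protocols
for flat states.

We know of no lower bound for visible compression that goes beyond $\log m$. Our
main result shows that, at the optimal message size, the entanglement cost can
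exceed any computable function.

\begin{theorem}\label{thm:main}
For every integer $K\ge2$ there is a constant $\epsilon_K>0$ with the following
property. For every computable $f:\N\to\N$ there are $m,n$ and an ensemble of $n$
diagonal states on $\C^m$ such that
\begin{itemize}
\item[(i)] some $K$-message protocol compresses the ensemble with zero error;
\item[(ii)] no protocol with fewer than $K$ messages has average error at most
$\epsilon_K$; and
\item[(iii)] every $K$-message protocol with average error at most $\epsilon_K$
has entanglement cost greater than $f(m+n)$.
\end{itemize}
If $K=d^2$, the same holds for quantum messages, with ``dimension $d$'' in place
of ``$K$ messages''.
\end{theorem}

The cases $K=2$ and $K=4$ are those of one bit and one qubit. The constant
$\epsilon_K$ is small and we do not estimate it, but it depends on neither $f$ nor
the ensemble.

The theorem concerns messages of exactly the optimal size. Some such restriction
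is unavoidable, since the protocols above have computable entanglement cost. Our
second result shows that a constant number of extra qubits brings the cost all the
way down to the bound of Ref.~\cite{BN20}.

\begin{theorem}\label{thm:upper}
Let $\delta\in(0,1)$. Every ensemble on $\C^m$ with max-information at most
$\log k$ has a protocol with average error at most $\delta$ such that
\begin{itemize}
\item[(i)] the communication cost is at most $\frac12\log k+2\log\frac1\delta+6$;
\item[(ii)] the shared state is maximally entangled, and the communication and
entanglement costs sum to at most $\log m+2$.
\end{itemize}
Consequently, if an ensemble on $\C^m$ has a protocol with communication cost $Q$
and average error $\epsilon$, then it has one that satisfies (ii) with
communication cost at most $Q+2\log\frac1\delta+6$ and average error at most
$\epsilon+\delta$.
\end{theorem}

At constant error, the ensembles of Ref.~\cite{BN20} show that (ii) is optimal up
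to an additive constant. For protocols with a maximally entangled state, the
coefficient of $\log\frac1\delta$ in (i) cannot be reduced below $\frac12$
(Proposition~\ref{prop:overhead}).

\subsection{Consequences and related work}

The ensembles in Theorem~\ref{thm:main} are families of probability
distributions. Classical rejection sampling compresses them with
$O(K\log\frac1{\epsilon_K})$ messages and shared randomness alone. The entanglement
is therefore spent entirely on saving a constant number of bits. The lower bound
is not special to Schmidt rank: it also holds for the entanglement of formation of
a mixed shared state, and hence when shared randomness is free
(Corollary~\ref{cor:eof}). Moreover, no algorithm approximates the optimal error
of $K$-message protocols to within a certain additive constant
(Corollary~\ref{cor:approx}). In contrast, Oufkir, Fawzi, and Berta~\cite{OFB24}
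approximate the optimal success probability of simulating a classical-quantum
channel to within a factor $1-1/\mathrm e$.

The source of uncomputability is the theorem
$\mathrm{MIP}^*=\mathrm{RE}$~\cite{JNVWY20}, in the form due to Natarajan and
Zhang~\cite{NZ23}. Undecidability results for the reverse task of
entanglement-assisted channel coding, at zero error, appear in
Refs.~\cite{BMZ26,DM26}. The difficulty in compression is that Bob has no input.
The only question he receives is the message, which Alice chooses and which need
not appear in the output. Lemma~\ref{lem:rigid} shows that an ensemble can
nevertheless force two of his observables to anticommute. It adapts the CHSH
inequality and its rigidity~\cite{CHSH69,Tsi80,MYS12}. Frenkel and
Weiner~\cite{FW22} had earlier shown that entanglement enlarges the set of
classical channels that can be simulated with one bit. We let Bob generate the
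questions of a game by his own measurement, an idea borrowed from the
introspection technique of Natarajan and Wright~\cite{NW19}.

The proof of Theorem~\ref{thm:upper} combines standard decoupling~\cite{ADHW09}
with a flattening of $\sigma$. Flattening, and the comparison of the spectra of
$\rho_x$ and $\sigma$, go back to Anshu, Jain, Mukhopadhyay, Shayeghi, and
Yao~\cite{AJMSY16}. Anshu and Jain~\cite{AJ22} flatten coherently using an
embezzling state, which accounts for the factor $\epsilon^{-2}$ in their
entanglement cost. Visible compression needs no such coherence, and we show that a
space of dimension $2m$ then suffices at every error. Theorem~\ref{thm:upper}
extends the upper bound of Ref.~\cite{KL26} from flat states to all ensembles,
though only for average error. It makes no claim about state splitting.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation and states the result on games that we
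use. We prove Theorem~\ref{thm:main} in Section~\ref{sec:main} and
Theorem~\ref{thm:upper} in Section~\ref{sec:upper}. The appendix contains the
remaining proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and background}

See Ref.~\cite{Wat18} for the standard facts that we use. All Hilbert spaces are
finite-dimensional and logarithms are to base $2$. We write $\|\cdot\|$,
$\fn{\cdot}$ and $\tn{\cdot}$ for the operator, Frobenius and trace norms, and put
$\ip{Y}{Y'}=\Tr(Y^*Y')$. We often use $\fn{SYT}\le\|S\|\,\fn Y\|T\|$. A
\emph{reflection} is a Hermitian unitary operator.

For $\xi\ge0$, the form
\begin{equation}\label{eq:form}
(S,T)\;\mapsto\;\Tr(S^*\xi T\xi)=\ip{\xi^{1/2}S\xi^{1/2}}{\xi^{1/2}T\xi^{1/2}}
\end{equation}
is positive semi-definite, so it obeys the Cauchy--Schwarz inequality. The
fidelity $\mathrm F(\rho,\sigma)=\tn{\sqrt\rho\sqrt\sigma}$ satisfies
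$\tn{\rho-\sigma}\le2\sqrt{1-\mathrm F(\rho,\sigma)^2}$.

By Naimark's theorem, any finite family of measurements on $\cH$ can be
\emph{dilated}. That is, there are projective measurements on a common space
containing $\cH$ whose diagonal blocks on $\cH$ are the given measurements. If the
block of a projection on $\cH$ is itself a projection, then the projection leaves
$\cH$ invariant.

\subsection{A normal form for protocols}

Consider a $K$-message protocol whose shared state has Schmidt rank $D$. Let $\xi$
be the square root of Bob's reduced state. Then $\xi\ge0$ has rank $D$ and
$\fn\xi=1$. After transposing Alice's measurements in the Schmidt basis, we can
write the output as
\begin{equation}\label{eq:normal}
\tilde\rho_x=\sum_{c\in[K]}\Psi_c(\xi A_{x,c}\,\xi),
\end{equation}
where $(A_{x,c})_c$ is a measurement and each $\Psi_c$ is a channel.

Suppose the target states are diagonal in a basis indexed by $\Omega$. Measuring
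the output in this basis does not increase the error. We may then assume that Bob
applies a measurement $(B_{c,o})_{o\in\Omega}$ on message $c$, so that
\begin{equation}\label{eq:prob}
\Pr[o\mid x]=\sum_{c\in[K]}\Tr(A_{x,c}\,\xi B_{c,o}\,\xi).
\end{equation}
These probabilities do not change if we dilate the measurements and extend $\xi$
by zero.

\subsection{Nonlocal games}

Let $E=\{0,1\}^r$. A \emph{game of order $r$} consists of a list of question pairs
$(q_1(e),q_2(e))$ indexed by $e\in E$, an answer set $\Sigma=\{0,1\}^\lambda$, and
sets $W_e\subseteq\Sigma^2$ of winning answers. For convenience, we require every
pair in the list to occur at least twice. A \emph{strategy} consists of a bipartite
pure state and, for each player and question, a measurement with outcomes in
$\Sigma$.

The game is \emph{satisfiable} if there are projective measurements
$(P^u_a)_{a\in\Sigma}$ on some $\C^N$, one for each question $u$, with the
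following property. For all $e,a,b$, the operators $P^{q_1(e)}_a$ and
$P^{q_2(e)}_b$ commute, and their product is zero unless $(a,b)\in W_e$.

\begin{theorem}[\cite{JNVWY20,NZ23}]\label{thm:mip}
There are a constant $r$ and an algorithm that maps each Turing machine to a game
of order $r$, such that the following hold.
\begin{itemize}
\item[(i)] If the machine halts on the empty input, the game is satisfiable.
\item[(ii)] Otherwise, every strategy wins with probability at most $1/2$ on some
pair in the list.
\end{itemize}
\end{theorem}

This is the protocol of Natarajan and Zhang for the halting problem, which has
questions of constant length, completeness $1$ and soundness $1/2$. We have listed,
with repetitions, the question pairs that are asked with positive probability.
Part (i) says that the perfect strategy is finite-dimensional, synchronous and
oracularizable; on this point see also Ref.~\cite[Section~1 and
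Theorem~3.2]{MS24}. Commutation is required only for the listed pairs.

\section{The lower bound}\label{sec:main}

\subsection{Two lemmas}

The first lemma is a standard way of moving operators across $\xi$.

\begin{lemma}\label{lem:mirror}
Let $\xi\ge0$, let $S,T$ be Hermitian, and suppose $\fn{S\xi-\xi T}\le\nu$. Then
each of $\fn{S\xi-T\xi}$, $\fn{S\xi-\xi S}$ and $\fn{T\xi-\xi T}$ is at most
$3\nu$.
\end{lemma}

\begin{proof}
Let $Y=S\xi-\xi T$ and $\Delta=S-T$. Then $\Delta\xi+\xi\Delta=Y+Y^*$, so
\[
4\nu^2\;\ge\;\fn{\Delta\xi+\xi\Delta}^2
=2\fn{\Delta\xi}^2+2\Tr(\Delta\xi\Delta\xi)\;\ge\;2\fn{\Delta\xi}^2 .
\]
The other two bounds follow from $S\xi-\xi S=Y-\xi\Delta$ and
$T\xi-\xi T=Y-\Delta\xi$.
\end{proof}

Now consider a $K$-message protocol as in Eq.~\eqref{eq:prob}, where $\Omega$ is
partitioned into non-empty sets $\Omega_1,\dots,\Omega_K$. Suppose the inputs
include $K$ \emph{labels} $\ell\in[K]$. On label $\ell$, the output is meant to lie
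in $\Omega_\ell$.

A \emph{test} consists of functions $\chi:\Omega_1\to\{\pm1\}$ and
$\psi:\Omega_2\to\{\pm1\}$, together with four inputs $x_s$ indexed by
$s=(s_1,s_2)\in\{\pm1\}^2$. On input $x_s$, the \emph{score} of an output $o$ is
$s_1\chi(o)$ if $o\in\Omega_1$, is $-s_2\psi(o)$ if $o\in\Omega_2$, and is $0$
otherwise. The \emph{defect} of the test is
\[
\eta=\sum_{\ell}\Pr[o\notin\Omega_\ell\mid\ell]
+\sum_s\Big(\Pr[o\notin\Omega_1\cup\Omega_2\mid x_s]
+\big|\E[\text{score}\mid x_s]-\tfrac1{\sqrt2}\big|\Big).
\]

If message $c$ always led to an output in $\Omega_c$, a test would be a CHSH
experiment. In general, however, the part of $\Omega$ that Bob uses is itself a
measurement outcome, and these measurements need not commute for different
messages. The next lemma shows that rigidity survives.

\begin{lemma}\label{lem:rigid}
For every $K\ge2$ there are $C>0$ and $\gamma\in(0,\frac12]$ such that the
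following holds. Given a protocol as above with Schmidt rank $D$, there are an
operator $\xi\ge0$ of rank $D$ with $\fn\xi=1$, and projective measurements
$(F_y)_{y\in\Omega_1}$ and $(G_w)_{w\in\Omega_2}$ on the same space, with this
property. For every test, with defect $\eta$, the reflections
$X=\sum_y\chi(y)F_y$ and $Z=\sum_w\psi(w)G_w$ satisfy
\[
\fn{X\xi-\xi X},\quad\fn{Z\xi-\xi Z},\quad\fn{(XZ+ZX)\xi}\quad\le\quad C\eta^\gamma .
\]
\end{lemma}

\begin{proof}
We may assume that $\eta\le1$ and that all measurements in Eq.~\eqref{eq:prob} are
projective, on a space $\cH$. We write $Y\approx Y'$ if
$\fn{Y-Y'}\le C\eta^\gamma$, and likewise for scalars. Here $C,\gamma>0$ depend
only on $K$ and may change from line to line.

\emph{Step 1: the labels.}
Let $B^\ell_c=\sum_{o\in\Omega_\ell}B_{c,o}$. There are as many labels as messages,
so
\[
\sum_{\ell,c}\fn{B^\ell_c\xi-\xi A_{\ell,c}}^2
=2K-2\sum_\ell\Pr[o\in\Omega_\ell\mid\ell]\le2\eta .
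\]
Put $\alpha_c=A_{1,c}$ and $\beta_c=A_{2,c}$. By Lemma~\ref{lem:mirror},
\begin{equation}\label{eq:labels}
\alpha_c\xi\approx\xi\alpha_c\approx B^1_c\xi,\qquad
\beta_c\xi\approx\xi\beta_c\approx B^2_c\xi,\qquad
\alpha_c\xi\beta_c\approx B^1_cB^2_c\xi=0 .
\end{equation}

\emph{Step 2: the measurements $F$ and $G$.}
Consider the operators $\alpha_cB_{c,y}\alpha_c$ for $(c,y)\in[K]\times\Omega_1$.
For each $c$, add $\alpha_c(\id-B^1_c)\alpha_c$ to one of those with first index
$c$. The result is a measurement. Define a second measurement in the same way from
$\beta_c$, $B^2_c$ and $\Omega_2$. Dilate the two to projective measurements
$(F_{c,y})$ and $(G_{c,w})$, and set $F_y=\sum_cF_{c,y}$ and $G_w=\sum_cG_{c,w}$.
These do not depend on the test.

The projections $\sum_yF_{c,y}$ and $\sum_wG_{c,w}$ leave $\cH$ invariant and agree
there with $\alpha_c$ and $\beta_c$. From now on, $\alpha_c$ and $\beta_c$ denote
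these extensions. We extend $\xi$ by zero, and the other projective measurements by
arbitrary direct sums. Eq.~\eqref{eq:labels} still holds.

\emph{Step 3: the score.}
Fix $s$, and write $A_c=A_{x_s,c}$ and $M=(s_1X+s_2Z)/\sqrt2$. We have
\[
\sum_c\fn{(\id-B^1_c-B^2_c)\xi A_c}^2=\Pr[o\notin\Omega_1\cup\Omega_2\mid x_s]\le\eta,
\]
and therefore
\begin{equation}\label{eq:support}
(\alpha_c+\beta_c)\xi A_c\approx\xi A_c .
\end{equation}
Define
\[
Y_1=\sum_c\alpha_c\xi A_c,\qquad Y_2=\sum_c\beta_c\xi A_c,\qquad
Y=\sum_c(B^1_c-B^2_c)\xi A_c .
\]
Then $Y_1+Y_2\approx\xi$ and $Y_1-Y_2\approx Y$. Also $\fn Y\le1$, because the
$A_c$ are mutually orthogonal projections.

Let $X_c=\sum_y\chi(y)B_{c,y}$, so that $X_c=B^1_cX_cB^1_c$. The block of
$\alpha_cX$ on $\cH$ is $\alpha_cX_c\alpha_c\pm\alpha_c(\id-B^1_c)\alpha_c$. Since
$\alpha_c\xi\approx B^1_c\xi$, we get
\[
\sum_c\Tr(A_c\xi X_c\xi)\approx\sum_c\Tr(A_c\xi\alpha_cX\xi)=\ip{Y_1}{X\xi}.
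\]
The same argument applies to $Z$ and $Y_2$. Hence the expected score on $x_s$
satisfies
\[
\tfrac1{\sqrt2}\approx s_1\ip{Y_1}{X\xi}-s_2\ip{Y_2}{Z\xi}
\approx\tfrac12\ip{\xi}{(s_1X-s_2Z)\xi}+\tfrac1{\sqrt2}\ip{Y}{M\xi}.
\]
Average over $s$. The first term on the right vanishes, so
$\E_s\ip Y{M\xi}\approx1$. As $\E_sM^2=\id$,
\[
\E_s\fn{Y-M\xi}^2\le2-2\operatorname{Re}\E_s\ip Y{M\xi}\approx0 .
\]
So for each $s$ we have $Y_1\approx\frac12(\id+M)\xi$ and
$Y_2\approx\frac12(\id-M)\xi$. Multiplying on the left by $\alpha_c$ and $\beta_c$
gives
\begin{equation}\label{eq:blocks}
\alpha_c\xi A_c\approx\tfrac12\alpha_c(\id+M)\xi,\qquad
\beta_c\xi A_c\approx\tfrac12\beta_c(\id-M)\xi .
\end{equation}

\emph{Step 4: an off-diagonal block of $A_c$ vanishes.}
Fix $c$ and drop it from the notation. Let
\[
R=\alpha A(\id-\alpha),\qquad S=\tfrac12\alpha M(\id-\alpha),\qquad
T=\tfrac12\alpha M\beta .
\]
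Eqs.~\eqref{eq:labels}--\eqref{eq:blocks} give
\begin{align*}
\xi R&\approx\alpha\xi A(\id-\alpha)\approx\tfrac12\alpha(\id+M)\xi(\id-\alpha)
\approx S\xi,\\
\xi R^*&\approx(\id-\alpha)\xi A\alpha\approx\beta\xi A\alpha
\approx\tfrac12\beta(\id-M)\xi\alpha\approx-T^*\xi .
\end{align*}
The adjoint of the second line is $R\xi\approx-\xi T$. Using also
$\beta\xi(\id-\alpha)\approx\beta\xi\approx\beta\xi\beta$, we obtain
\[
\Tr(R^*\xi R\xi)=\ip{\xi R}{R\xi}\approx-\ip{S\xi}{\xi T}
=-\tfrac14\Tr\big(M\alpha\xi\alpha M\,\beta\xi(\id-\alpha)\big)
\approx-\Tr(T^*\xi T\xi).
\]
The left side is non-negative and the right side is non-positive, so
$\Tr(R^*\xi R\xi)\approx0$. By Cauchy--Schwarz for the form~\eqref{eq:form},
\[
\fn{\xi R}^2\approx\ip{\xi R}{S\xi}=\Tr(R^*\xi S\xi)\approx0 .
\]

\emph{Step 5: anticommutation.}
By Step 4, $\alpha_c\xi A_c\approx\xi\alpha_cA_c\alpha_c$ for all $c$. Summing over
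$c$ and using $Y_1\approx\frac12(\id+M)\xi$ gives
\[
M\xi\approx\xi N,\qquad\text{where}\quad N=2\sum_c\alpha_cA_c\alpha_c-\id
\]
is Hermitian with $\|N\|\le1$. Lemma~\ref{lem:mirror} gives $M\xi\approx\xi M$ for
each $s$. By linearity, $X\xi\approx\xi X$ and $Z\xi\approx\xi Z$.

Let $M_\pm$ and $N_\pm$ correspond to $s=(1,\pm1)$. Then
$M_\pm^2\xi\approx\xi N_\pm^2$ and $M_+^2+M_-^2=2\cdot\id$. Hence
\[
\fn{\xi(\id-N_+^2)}^2\le\Tr\big(\xi(\id-N_+^2)\xi\big)
\le\Tr\big(\xi(2\cdot\id-N_+^2-N_-^2)\xi\big)\approx0 .
\]
It follows that $(XZ+ZX)\xi=2(M_+^2-\id)\xi\approx0$.
\end{proof}

\subsection{The ensemble and its protocols}\label{sec:ensemble}

Fix $K\ge2$ and a game of order $r$. Let $\Omega$ be the disjoint union of
\[
\Omega_1=\{0,1\}^r,\qquad
\Omega_2=\{(e,a_1,a_2):e\in E,\ (a_1,a_2)\in W_e\},
\]
and singletons $\Omega_3,\dots,\Omega_K$. Put $m=|\Omega|$.

\paragraph{The inputs.}
To treat all tests alike, let $q_0$ be a constant function on $E$, and let $a_0$
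always denote the zero string in $\Sigma$. A \emph{type} is a tuple
$(e,e',i,\kappa)$ with
\[
e\ne e'\in E,\qquad i\in\{0,1,2\},\qquad q_i(e)=q_i(e'),\qquad\kappa\in\{\pm1\}.
\]
There are at most $6\cdot4^r$ types. Given a type, let $t=e\oplus e'$. Fix a
function $\theta:E\to\{\pm1\}$, depending only on $(e,e')$, such that $\theta(e)=1$
and $\theta(g\oplus t)=-\theta(g)$ for all $g$. For each $h\in\Sigma$ we define a
test by
\[
\chi(y)=(-1)^{t\cdot y},\qquad
\psi(g,a_1,a_2)=\begin{cases}
\theta(g)\,(-1)^{h\cdot a_i}&\text{if }g\in\{e,e'\},\\
\kappa\,\theta(g)&\text{otherwise.}
\end{cases}
\]
The inputs are the $K$ labels and four further inputs for each test. Each label has
probability $1/(2K)$, and the other inputs share the remaining probability
equally. Both $m$ and the number $n$ of inputs are computable from the game.

\paragraph{The states.}
Suppose the game is satisfiable, with measurements $(P^u_a)$ on $\C^N$. On
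$\C^E\otimes\C^N$, define the projective measurements
\[
F^\circ_y=\proj{\hat y}\otimes\id,\qquad
G^\circ_{e,a_1,a_2}=\proj e\otimes P^{q_1(e)}_{a_1}P^{q_2(e)}_{a_2},
\]
where $\ket{\hat y}=2^{-r/2}\sum_g(-1)^{g\cdot y}\ket g$.

For a test as above, $X^\circ=\sum_y\chi(y)F^\circ_y$ is the shift
$\ket g\mapsto\ket{g\oplus t}$. The reflection $Z^\circ=\sum_w\psi(w)G^\circ_w$ has
the form $\sum_g\proj g\otimes Z_g$ with $Z_{g\oplus t}=-Z_g$. For
$g\in\{e,e'\}$ this uses $q_i(e)=q_i(e')$. So $X^\circ$ and $Z^\circ$ anticommute,
and $M^\circ=(s_1X^\circ+s_2Z^\circ)/\sqrt2$ is a reflection.

We define $\rho_x$ to be the output distribution of the following $K$-message
protocol, viewed as a diagonal state. The parties share a maximally entangled state
on two copies of $\C^E\otimes\C^N$.
\begin{itemize}
\item On label $\ell$, Alice sends $\ell$. On input $x_s$ of a test, she measures
the transpose of $M^\circ$. She sends $1$ on outcome $+1$, and $2$ on outcome $-1$.
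\item On message $1$ or $2$, Bob outputs the outcome of $F^\circ$ or $G^\circ$,
respectively. On message $c\ge3$, he outputs the element of $\Omega_c$.
\end{itemize}
Let $\tr$ denote the normalized trace. Anticommuting reflections are traceless, so
the expected score on $x_s$ is
\[
\tfrac12\tr\big((\id+M^\circ)s_1X^\circ\big)
-\tfrac12\tr\big((\id-M^\circ)s_2Z^\circ\big)=\tfrac1{\sqrt2}.
\]
Thus every test has defect $0$ in this protocol.

\begin{theorem}\label{thm:sound}
For all $K\ge2$ and $r\ge1$ there is $\epsilon(K,r)>0$ such that the following
holds for every satisfiable game of order $r$. If the above ensemble has a
$K$-message protocol with Schmidt rank $D$ and average error at most
$\epsilon(K,r)$, then the game has a strategy with Schmidt rank at most $D$ that
wins with probability at least $3/4$ on every pair in the list.
\end{theorem}

\begin{proof}
Let the average error be $\epsilon\le1$. An input with error $\nu$ contributes at
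most $\nu/2$ to a defect if it is a label, and at most $3\nu/2$ otherwise. So the
average defect over all tests is at most $(K+12)\epsilon$. For each fixed type, the
average over $h$ is then at most $6\cdot4^r(K+12)\epsilon$.

Take $\xi$, $(F_y)$ and $(G_w)$ from Lemma~\ref{lem:rigid}. In this proof operators
may depend on $h$, and $Y\approx Y'$ means
\[
\E_h\fn{Y-Y'}^2\le C\epsilon^\gamma ,
\]
where $C,\gamma>0$ depend only on $K$ and $r$. In particular, they do not depend on
$\Sigma$. All the operators below have operator norm bounded by a constant.

Call $S$ \emph{central} if $S\xi\approx\xi S$, and write $S\equiv T$ if
$S\xi\approx T\xi$. Sums and products of a bounded number of central operators are
central. If $S\equiv T$ and $V$ is central, then $USV\equiv UTV$, since
\[
USV\xi\approx US\xi V\approx UT\xi V\approx UTV\xi .
\]
So we may substitute one side of $\equiv$ for the other inside a product of central
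operators.

\emph{The relations.}
Define
\[
X_t=\sum_y(-1)^{t\cdot y}F_y,\qquad
G^{i,h}_e=\sum_{(a_1,a_2)\in W_e}(-1)^{h\cdot a_i}G_{e,a_1,a_2},\qquad
G_e=G^{0,h}_e .
\]
We have $X_tX_{t'}=X_{t\oplus t'}$ exactly, and $(G_e)_{e\in E}$ is a projective
measurement.

Let $e\neq e'$ satisfy $q_i(e)=q_i(e')$, and put $t=e\oplus e'$. The operator
$\Delta_i=G^{i,h}_e-G^{i,h}_{e'}$ is the mean of the reflections $Z$ for the two
types $(e,e',i,\pm1)$. By Lemma~\ref{lem:rigid} and Jensen's inequality, $X_t$ and
$\Delta_i$ are central, and
\[
X_t\Delta_iX_t\equiv-\Delta_i .
\]
The case $i=0$ applies to all $e\ne e'$. We have
$G_e=(\Delta_0^2+\Delta_0)/2$ and $G_{e'}=(\Delta_0^2-\Delta_0)/2$. So $G_e$ is
central and $X_tG_eX_t\equiv G_{e'}$. It follows that $G^{i,h}_e=G_e\Delta_i$ is
central, and that
\[
X_tG^{i,h}_eX_t=(X_tG_eX_t)(X_t\Delta_iX_t)\equiv-G_{e'}\Delta_i=G^{i,h}_{e'} .
\]
Every question pair is listed twice, so every $G^{i,h}_e$ arises in this way. The
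operators $H^{i,h}_e=X_eG^{i,h}_eX_e$ are therefore central. Conjugating the last
relation by $X_{e'}$ gives
\begin{equation}\label{eq:consistent}
H^{i,h}_e\equiv H^{i,h}_{e'}\qquad\text{whenever }q_i(e)=q_i(e').
\end{equation}
In particular, $H_e\coloneqq X_eG_eX_e$ satisfies $H_e\equiv G_{\bar0}$ for all
$e$, where $\bar0\in E$ is the zero string.

\emph{The state.}
Let $\zeta=G_{\bar0}\,\xi$, which has rank at most $D$. For each $e$,
\[
\fn{G_e\xi}=\fn{X_eG_e\xi X_e}\approx\fn{H_e\xi}\approx\fn\zeta .
\]
The squares of the left sides sum to $1$, so $\fn\zeta^2\approx2^{-r}$.

Eq.~\eqref{eq:consistent} and its adjoint imply that
\begin{equation}\label{eq:zeta1}
H^{i,h}_e\zeta\approx H^{i,h}_{e'}\zeta\quad\text{and}\quad
\zeta H^{i,h}_e\approx\zeta H^{i,h}_{e'}\qquad\text{whenever }q_i(e)=q_i(e').
\end{equation}
Further,
$G_{\bar0}H^{i,h}_e\equiv H_eH^{i,h}_e=H^{i,h}_eH_e\equiv H^{i,h}_eG_{\bar0}$.
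Since $H^{i,h}_e$ is central, this gives
\begin{equation}\label{eq:zeta2}
\zeta H^{i,h}_e\approx H^{i,h}_e\zeta .
\end{equation}

\emph{The strategy.}
For $i\in\{1,2\}$ and $a\in\Sigma$, let $\Pi^{i,a}_e$ be the sum of
$X_eG_{e,a_1,a_2}X_e$ over all $(a_1,a_2)\in W_e$ with $a_i=a$. For fixed $e$ and
$i$, these projections are mutually orthogonal, and
$H^{i,h}_e=\sum_a(-1)^{h\cdot a}\Pi^{i,a}_e$.

The players share the state whose coefficient matrix is $\zeta/\fn\zeta$. On
question $u$, player $i$ takes the first index $e_i$ with $q_i(e_i)=u$, and measures
$(\Pi^{i,a}_{e_i})_a$. The second player uses the transposed operators. On the
remaining outcome, a player answers arbitrarily. The probability of winning on the
pair indexed by $e$ is at least
\begin{equation}\label{eq:win}
\fn\zeta^{-2}\sum_{(a,b)\in W_e}\fn{\Pi^{1,a}_{e_1}\,\zeta\,\Pi^{2,b}_{e_2}}^2 ,
\end{equation}
where $q_1(e_1)=q_1(e)$ and $q_2(e_2)=q_2(e)$.

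By Parseval's identity, $\E_h\fn{\sum_a(-1)^{h\cdot a}Y_a}^2=\sum_a\fn{Y_a}^2$. So
Eqs.~\eqref{eq:zeta1} and~\eqref{eq:zeta2} hold with $\Pi^{i,a}$ in place of
$H^{i,h}$, and with a sum over $a$ in place of the average over $h$. Multiplying by
each of a family of mutually orthogonal projections, and summing the squared norms,
does not increase the total. Hence consecutive families in the sequence
\[
\big(\Pi^{1,a}_{e_1}\zeta\Pi^{2,b}_{e_2}\big)_{a,b},\quad
\big(\Pi^{1,a}_{e}\zeta\Pi^{2,b}_{e_2}\big)_{a,b},\quad
\big(\Pi^{1,a}_{e}\zeta\Pi^{2,b}_{e}\big)_{a,b},\quad
\big(\Pi^{1,a}_{e}\Pi^{2,b}_{e}\zeta\big)_{a,b}
\]
are at total squared distance at most $C\epsilon^\gamma$. The last family vanishes
outside $W_e$, and its total squared norm is $\fn{H_e\zeta}^2\approx\fn\zeta^2$. As
$\fn\zeta^2\approx2^{-r}$, expression~\eqref{eq:win} is at least $3/4$ once
$\epsilon$ is below a threshold that depends only on $K$ and $r$.
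\end{proof}

\subsection{From games to entanglement cost}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r$ be as in Theorem~\ref{thm:mip}. Let $\epsilon_K$ be a positive rational
number smaller than both $\epsilon(K,r)$ and $1/K$.

The ensemble of any satisfiable game has property (i) by construction. For a
protocol with $K'<K$ messages,
\[
\sum_\ell\Pr[o\in\Omega_\ell\mid\ell]
\le\sum_{c\in[K']}\sum_{o\in\Omega}\Tr(\xi B_{c,o}\,\xi)=K'\le K-1 .
\]
So the labels alone contribute at least $1/K$ to its average error. This proves
(ii).

Suppose that for every halting machine, the ensemble of its game had a $K$-message
protocol with average error at most $\epsilon_K$ and entanglement cost at most
$f(m+n)+K$. We could then decide the halting problem as follows. Given a machine,
compute its game, the numbers $m$ and $n$, and $D=2^{f(m+n)+K}$. Decide whether some
strategy on $\C^D\otimes\C^D$ wins with probability at least $3/4$ on every listed
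pair. This is a sentence in the first-order theory of the reals, which is
decidable~\cite{Tar51}. If the machine halts, the answer is yes by
Theorem~\ref{thm:sound}. Otherwise it is no by Theorem~\ref{thm:mip}(ii).

Hence one of these ensembles needs entanglement cost greater than $f(m+n)+K$, which
proves (iii). For $K=d^2$, superdense coding transfers (i) to quantum messages.
Teleportation transfers (ii) and (iii), since it adds only $\log d\le K$ to the
entanglement cost.
\end{proof}

The \emph{entanglement of formation} of a mixed state is the least average
entanglement entropy over its decompositions into pure states. Adding shared
randomness does not increase it. We prove the following two corollaries in the
appendix.

\begin{corollary}\label{cor:eof}
For every $K\ge2$ and computable $f$, there is an ensemble as in
Theorem~\ref{thm:main} with the following additional property. If a $K$-message
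protocol with a mixed shared state has average error at most $\epsilon_K/2$, then
that state has entanglement of formation greater than $f(m+n)$.
\end{corollary}

\begin{corollary}\label{cor:approx}
Fix $K\ge2$. No algorithm, given an ensemble of diagonal states specified by
rational numbers, approximates the infimum of the average errors of its $K$-message
protocols to within $\epsilon_K/8$.
\end{corollary}

\section{Compression with a slightly longer message}\label{sec:upper}

\subsection{A flattening lemma}

The next lemma reduces a general reference state $\sigma$ to a maximally mixed one,
while at most doubling the dimension.

\begin{lemma}\label{lem:flat}
Let $\sigma$ be a state on $\C^m$. There are a space $\cL$ of dimension at most $2m$
and a channel $\Gamma$ from $\cL$ to $\C^m$ with the following property. For every
$\eta\in(0,\frac12]$, $k\ge1$ and state $\rho\le k\sigma$, there is a state $\rho'$
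on $\cL$ such that
\[
\|\rho'\|\le\frac{2k}{\eta m}\qquad\text{and}\qquad
\tn{\Gamma(\rho')-\rho}\le2\sqrt\eta .
\]
\end{lemma}

\begin{proof}
For each integer $j\ge0$, let $\Pi_j$ be the spectral projection of $\sigma$ for the
eigenvalues that are at least $j/m$. Let $\cL$ be the external direct sum of the
ranges of the $\Pi_j$. An eigenvalue $\lambda$ contributes
$\lfloor m\lambda\rfloor+1$ to its dimension, so $\dim\cL\le2m$. The channel
$\Gamma$ measures $j$ and includes the $j$th summand in $\C^m$.

Write $\rho=\sum_i\mu_i\proj{v_i}$ with orthonormal $\ket{v_i}$ and $\mu_i>0$. Let
$w=k/(\eta m)$. Split each $\mu_i$ into pieces of size at most $w$:
\[
w_{ij}=\min\{w,\max\{\mu_i-jw,0\}\},\qquad\text{so that}\quad\sum_jw_{ij}=\mu_i .
\]
Suppose $w_{ij}>0$. Then $j/m<\eta\mu_i/k$. Let $u=(\id-\Pi_j)\ket{v_i}$ and
$p=\|u\|^2$. We have
\[
\mu_ip^2\le u^*\rho u\le k\,u^*\sigma u\le\frac{kj}m\,p\le\eta\mu_ip ,
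\]
so $p\le\eta$. Now define
\[
\omega=\bigoplus_j\Pi_j\Big(\sum_iw_{ij}\proj{v_i}\Big)\Pi_j .
\]
Then $\|\omega\|\le w$, and $z\coloneqq\Tr\omega\ge1-\eta$. So $\rho'=\omega/z$ has
norm at most $2w$. The vectors
\[
\sum_{i,j}\sqrt{w_{ij}}\,\ket{v_i}\ket{i,j}\qquad\text{and}\qquad
z^{-1/2}\sum_{i,j}\sqrt{w_{ij}}\,\Pi_j\ket{v_i}\ket{i,j}
\]
purify $\rho$ and $\Gamma(\rho')$, and their inner product is $\sqrt z$. Hence
$\tn{\Gamma(\rho')-\rho}\le2\sqrt{1-z}\le2\sqrt\eta$.
\end{proof}

\subsection{The protocol and its overhead}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\eta=\delta^2/16$ and $d=\lceil\sqrt{6k}/\eta\rceil\le64\sqrt k/\delta^2$. If
$d\ge m$, Alice sends $\rho_x$ itself. Otherwise let $D=\lceil2m/d\rceil$, so that
$2m\le dD\le3m$. We use a message of dimension $d$ and a maximally entangled state
of Schmidt rank $D$. This gives (i) and (ii), and it remains to bound the error.

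Take $\Gamma$ and the states $\rho'_x$ from Lemma~\ref{lem:flat}. Embed $\cL$ in
$\C^d\otimes\C^D$, and extend $\Gamma$ to a channel on this space. For a unitary
operator $U$, let $\tau_x$ be the marginal of $U\rho'_xU^*$ on $\C^D$. For
Haar-random $U$, the standard second-moment formula (see, e.g., Ref.~\cite{ADHW09})
gives
\[
\E\Tr\tau_x^2=\frac{D(d^2-1)+d(D^2-1)\Tr(\rho_x')^2}{d^2D^2-1}
\le\frac1D+\frac{\|\rho'_x\|}d .
\]
So we may fix $U$ such that
\[
\sum_xp_x\big(D\Tr\tau_x^2-1\big)\le\frac Dd\cdot\frac{2k}{\eta m}
\le\frac{6k}{\eta d^2}\le\eta .
\]
H\"older's inequality gives $(\Tr\sqrt{\tau_x})^2\Tr\tau_x^2\ge1$. Therefore
\[
1-\mathrm F(\tau_x,\id/D)^2\le1-\frac1{D\Tr\tau_x^2}\le D\Tr\tau_x^2-1 .
\]

Bob's half of the shared state is $\id/D$. By Uhlmann's theorem, Alice can map her
half isometrically to a private register and a message register, so that the state
of the message and Bob's half has fidelity at least $\mathrm F(\tau_x,\id/D)$ with
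$U\rho'_xU^*$. She sends the message, and Bob applies $U^*$ and then $\Gamma$. By
concavity of the square root, his output is within $2\sqrt\eta$ of
$\Gamma(\rho'_x)$ on average. The average error is at most $4\sqrt\eta=\delta$.

For the last statement, convert the given protocol to one with $K=4^Q$ messages. By
Eq.~\eqref{eq:normal}, its outputs satisfy $\tilde\rho_x\le K\sigma$ for the state
$\sigma=\frac1K\sum_c\Psi_c(\xi^2)$. Apply the first part to the ensemble of these
outputs.
\end{proof}

With arbitrary shared states, rejection sampling has an overhead of only
$O(\log\log\frac1\delta)$ qubits. Maximally entangled states cannot match this,
whatever their dimension.

\begin{proposition}\label{prop:overhead}
Let $\delta=1/n$ for an integer $n\ge4$. There is an ensemble of $n$ pure states
with max-information at most $2$ for which every protocol with a maximally
entangled state and average error at most $\delta$ has communication cost at least
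$\frac12\log\frac1\delta-2$.
\end{proposition}

The proof is in the appendix.

\section{Concluding remarks}

At small constant error, the worst-case entanglement cost of visible compression
depends sharply on the message length. At the optimal length it has no computable
bound. With a constant number of extra qubits and slightly more error, the two
costs sum to at most $\log m+2$, and the ensembles of Ref.~\cite{BN20} are as hard
as any up to an additive constant.

We have not located the transition between these regimes. Lemma~\ref{lem:rigid}
needs the number of messages to equal the number of labels, and we do not know
whether uncomputability persists when Alice may send one extra bit. We also do not
know the largest error for which Theorem~\ref{thm:main} holds. Finally, the optimal
coefficient of $\log\frac1\delta$ in Theorem~\ref{thm:upper} lies between
$\frac12$ and $2$, and remains to be determined.

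\appendix

\section{Deferred proofs}

\begin{proof}[Proof of Corollary~\ref{cor:eof}]
Let $\nu=(\epsilon_K/4)^2$. Apply Theorem~\ref{thm:main} to a computable function
$f'$ with
\[
f'(N)\ge(f(N)+1)/\nu+\log(N^3+1),
\]
and put $b=f(m+n)+1$. Suppose a protocol with average error at most $\epsilon_K/2$
uses a mixture of pure states whose average entanglement entropy is at most $b$.

In each pure state, discard the squared Schmidt coefficients below $2^{-b/\nu}$ and
renormalize. If nothing remains, use a product state. The discarded weight is at
most $\nu/b$ times the entropy, so its average is at most $\nu$. The mixture thus
moves by at most $2\sqrt\nu=\epsilon_K/2$ in trace norm. Each of its components now
has Schmidt rank at most $2^{b/\nu}$.

The tuple of $n$ output states is a linear function of the shared state, with values
in a real space of dimension $nm^2$. By Carath\'eodory's theorem, the same outputs
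are produced by a mixture $\sum_i\pi_i\proj{\phi_i}$ of at most $nm^2+1$ of the
components. Replace this mixture by $\sum_i\sqrt{\pi_i}\ket i\ket i\ket{\phi_i}$,
where each party holds, and ignores, one copy of $i$. The resulting protocol has
average error at most $\epsilon_K$ and entanglement cost at most
$b/\nu+\log(nm^2+1)\le f'(m+n)$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:approx}]
Suppose there is such an algorithm, and write $\epsilon=\epsilon_K$. Given $N$,
compute a finite grid of rational diagonal ensembles with $m+n\le N$. Choose it so
fine that every diagonal ensemble with $m+n\le N$ has a neighbour in the grid on
which the error of each protocol differs by at most $\epsilon/8$.

Run the algorithm on each grid point. If the estimate is at most $\epsilon/4$, the
infimum of the errors is at most $3\epsilon/8$. For each such point, find the least
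Schmidt rank that allows error at most $\epsilon/2$, by trying $D=1,2,\dots$ in
turn. Each trial is decidable by Eq.~\eqref{eq:prob} and Ref.~\cite{Tar51}, and the
search terminates. Let $f(N)$ be the largest rank found, or $1$ if there is none.

If a diagonal ensemble has a zero-error $K$-message protocol, its neighbour receives
an estimate of at most $\epsilon/4$. So the ensemble has a protocol with error at
most $5\epsilon/8$ and Schmidt rank at most $f(m+n)$. As $f$ is computable, this
contradicts Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:overhead}]
Take the uniform ensemble of the states
\[
\ket{\phi_x}=\frac{\sqrt n\,\ket0+\ket x}{\sqrt{n+1}},\qquad x\in[n].
\]
Let $\sigma=\frac12\proj0+\frac1{2n}\sum_x\proj x$. Then
$\bra{\phi_x}\sigma^{-1}\ket{\phi_x}\le4$, so $\proj{\phi_x}\le4\sigma$.

Teleportation turns a protocol with communication cost $Q$ into one with $K=4^Q$
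messages, and the shared state stays maximally entangled. So $\xi=\id/\sqrt D$ in
Eq.~\eqref{eq:normal}. Write $\tr=\frac1D\Tr$, and let
\[
z_x=\bra x\tilde\rho_x\ket0,\qquad b_x=1-\bra0\tilde\rho_x\ket0 .
\]
Since the average error is at most $1/n$ and $n\ge4$,
\begin{equation}\label{eq:targets}
\E_x|z_x|\ge\frac{\sqrt n}{n+1}-\frac1{2n}\ge\frac1{2\sqrt n},\qquad
\E_xb_x\le\frac1{n+1}+\frac1{2n}\le\frac3{2n}.
\end{equation}

Let $\sum_{i=0}^n\ket i\otimes V_{c,i}$ be a Stinespring isometry for $\Psi_c$, and
let $S_c=\sum_{i\ge1}V_{c,i}^*V_{c,i}$. For $i\ge1$ we may write
$V_{c,i}=T_{c,i}S_c^{1/2}$ with $\sum_{i\ge1}T_{c,i}^*T_{c,i}\le\id$. Then
\[
b_x=\sum_c\tr(A_{x,c}S_c),\qquad
z_x=\sum_c\tr\big(V_{c,0}^*T_{c,x}\cdot S_c^{1/2}A_{x,c}\big).
\]
We have $\|V_{c,0}\|\le1$ and $A_{x,c}^2\le A_{x,c}$. So Cauchy--Schwarz gives
\[
|z_x|^2\le b_x\sum_c\tr(T_{c,x}^*T_{c,x}).
\]
The average of the last sum over $x$ is at most $K/n$. A second application of
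Cauchy--Schwarz gives $(\E_x|z_x|)^2\le\frac Kn\,\E_xb_x$. With
Eq.~\eqref{eq:targets}, this yields $K\ge n/6$, and so $Q\ge\frac12\log n-2$.
\end{proof}

\end{document}
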